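# THE LABEL COST OF REMOVING CERTIFICATION DISPARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When selective risk is certified group by group, a group with too few labels abstains on predictions that are safe. This loss of coverage is called certification disparity. Existing allocation guarantees reach pre-specified target thresholds with the sum of the groups' label requirements, but the targets that remove disparity depend on the unknown risk–coverage curves. We determine the cost of not knowing them. With $K$ groups and confidence at least $1-1/K$, the overhead at the worst risk level is of order $K$, which a uniform split already attains. However, such levels are always rare. For arbitrary curves, with no smoothness, monotonicity or margin condition, one elimination rule has overhead $O(\eta^{-2}\log^2K)$ at all but an $\eta$ fraction of risk levels. This holds for worst-group disparity, population disparity and every other separable convex criterion. A multiscale construction shows that no valid certifier can avoid the squared logarithm. For worst-group disparity, the optimal overhead is $\Theta(\min\{K,\eta^{-2}\log^2(2+K\eta^2)\})$ for all $\eta\le1/40$.

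## 1 INTRODUCTION

Risk-control methods use labeled data to decide how often a predictor may answer (Bates et al., 2021; Angelopoulos et al., 2025). If each of $K$ groups needs its own certificate, scarce labels leave some groups below the coverage that the predictor could safely give them. The SPARC paper (Anonymous, 2027) names this shortfall *certification disparity*. It proves that round-robin labeling certifies given target thresholds with the sum of their individual label requirements.

That theorem does not say how to remove the disparity. Disparity is measured from the largest safe coverage, which is unknown, so the appropriate targets cannot be given in advance. Querying the least-covered group does not settle the matter, since that group may already have all the coverage it can safely get. We ask: *how many more labels are needed when the targets must be found as well as certified?*

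A simple example suggests a discouraging answer. Let the risk limit be $\alpha$. One group errs with constant probability $\alpha-\Delta$, and the others with probability $\alpha+\Delta$. A certifier that knows which group is safe needs about $\Delta^{-2}$ labels, while finding that group takes about $K\Delta^{-2}$. Now raise the limit by $2\Delta$. Every group becomes safe, and the informed certifier needs about $K\Delta^{-2}$ labels too. The groups that mislead a search at one level are real requirements at a slightly higher level.

**Approach.** We turn this observation into an inequality for arbitrary curves. The informed cost depends on the coverage gained just below $\alpha$. The search cost also depends on the coverage gained just above $\alpha$. An averaging lemma compares the two, with one application for each of about $\log K$ numbers of difficult groups. The comparison loses a factor $\log K$ in precision, hence $\log^2K$ in labels. The lower bound shows that all these losses can occur in one instance.

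**Contributions.**

- For every instance, one rule comes within a factor $O(\eta^{-2}\log^2K)$ of the sum of requirements at the best targets, outside an $\eta$ fraction of risk levels (Theorems 1–2).
- With noisy labels, this benchmark also bounds from below the cost of certifiers that know the instance (Theorem 3).
- The squared logarithm is necessary. For worst-group disparity, our bounds match in both $K$ and $\eta$. Fixed allocation can lose a factor of order $K$ on a quarter of all levels (Theorem 4).
- For worst-group disparity, the squared logarithm disappears when both certifiers use one budget across all levels (Proposition 1).

## 2 PROBLEM SETUP

**Thresholds and oracle coverage.** Each input has an observed group $g\in[K]$, a confidence score and a costly loss $L\in[0,1]$. Unlabeled data are unlimited, so the input distribution is known. Replace the score by its within-group rank $U$, which is uniform on $[0,1]$ after random tie-breaking. The threshold with coverage $c$ accepts $\{U\le c\}$ and has selective risk $R_g(c)=\mathbb E_g[L\mid U\le c]$.

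Group $g$ has a finite candidate set $\Lambda_g\subset[c_0,1]$ containing $1$, where $c_0>0$. Our bounds do not depend on its size. A candidate is *safe* if $R_g(c)\le\alpha$. Full abstention, $c=0$, is always safe. For real $\alpha$, the oracle coverage is

$$c_g^\star(\alpha)=\max\big(\{0\}\cup\{c\in\Lambda_g:R_g(c)\le\alpha\}\big).$$

Even when $R_g$ is not monotone, $c_g^\star$ is the distribution function of a probability measure $\nu_g$ with finitely many atoms. Thus $\nu_g((x,y])$ is the coverage gained by raising the limit from $x$ to $y$.

**Certifiers.** Given $\alpha$ and a budget $B$, a certifier adaptively chooses at most $B$ inputs and observes a fresh loss at each. It returns $\hat c_g\in\Lambda_g\cup\{0\}$ for every group. Certifiers are measurable in $\alpha$. Fix $0<\delta\le1/10$. A certifier is *valid* if, on every instance, all its outputs are safe with probability at least $1-\delta$.

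**Disparity criteria.** The disparity of group $g$ is $D_g=(c_g^\star(\alpha)-\hat c_g)_+$. Fix convex functions $\phi_g:[0,1]\to[0,\infty]$ with $\phi_g(0)=0$. A certifier *succeeds* at $\alpha$ if, with probability at least $1-\delta$,

$$\sum_g\phi_g(D_g)\le1.\tag{1}$$

Two choices are of main interest, each with a tolerance $\varepsilon\in(0,1)$.

- The *worst-group criterion* $\max_gD_g\le\varepsilon$ takes $\phi_g=0$ on $[0,\varepsilon]$ and $\phi_g=\infty$ elsewhere.
- The *population criterion* $\sum_g\pi_gD_g\le\varepsilon$, with population shares $\pi_g$, takes $\phi_g(D)=\pi_gD/\varepsilon$.

**The sum of requirements.** Risk levels range over a closed interval $I\subset(0,1)$ of length $\zeta>0$. A target whose risk is $\Delta$ below the limit can be certified with order $\Delta^{-2}$ labels. Optimizing over targets gives, for $u\in\{1,2\}$,

$$N_u(\alpha)=\min\Big\{\sum_g\Delta_g^{-2}:\ \Delta\in(0,\zeta]^K,\ \ \sum_g\phi_g\big(\nu_g((\alpha-\Delta_g,\alpha])\big)\le u\Big\},\tag{2}$$

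with $\min\emptyset=\infty$. The corresponding targets are $c_g^\star(\alpha-\Delta_g)$. Write $N=N_1$. The quantity $N_2\le N$ allows twice the tolerance, and $N_2=N$ for the worst-group criterion. Capping the margins at $\zeta$ adds at most $K/\zeta^2$ and ensures $N_2\ge K/\zeta^2\ge K$.

**Notation.** We write $|E|$ for the Lebesgue measure of a set of levels and $W(\alpha,t)=(\alpha-t,\alpha+t]$. The letter $C$ denotes a sufficiently large absolute constant. Put

$$Q=1+\lfloor\log_2(1/c_0)\rfloor,\qquad \ell=\log\frac{6K^2Q}{\delta},\qquad \Gamma(K,\eta)=\min\Big\{K,\ \frac{\log^2(2+K\eta^2)}{\eta^2}\Big\}.$$

## 3 BRACKET ELIMINATION

The rule is a form of successive elimination (Even-Dar et al., 2006). It brackets each oracle coverage and stops labeling a group once the bracket is too narrow to justify another phase.

**A band for the whole risk curve.** For each $b\in\{1,1/2,\dots,2^{1-Q}\}$, label $n$ fresh inputs drawn from the group conditionally on $U\le b$. Replace each loss by a Bernoulli draw with that mean, which preserves $R_g$. For candidates $c\in(b/2,b]$, set

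$$\hat R_g(c)=\frac b{cn}\sum_{i=1}^nL_i\mathbf 1\{U_i\le c\}.\tag{3}$$

These ranges contain every candidate. The band costs $Qn$ labels.

**Schedule.** Phase $j=0,1,\dots$ uses the sample size, precision and retirement threshold

$$n_j=4^j\Big\lfloor\frac B{5KQ}\Big\rfloor,\qquad t_j=\sqrt{8\ell/n_j},\qquad \theta_j=4^j/K.$$

If $n_0=0$, every group abstains.

**Algorithm 1** Bracket elimination

1. Make every group active, with $\hat c_g=0$ and $\bar c_g=1$.
2. For $j=0,1,\dots$, stop if no group is active or the remaining budget cannot pay for the whole phase. Otherwise, for each active group:
   - compute (3) with $n=n_j$;
   - raise $\hat c_g$ to the largest candidate with $\hat R_g(c)\le\alpha-t_j/2$, if one exceeds $\hat c_g$;
   - set $\bar c_g$ to the largest candidate with $\hat R_g(c)\le\alpha+t_j/2$, or to $0$ if there is none;
   - retire the group if $\phi_g((\bar c_g-\hat c_g)_+)\le\theta_j$.
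3. Return $(\hat c_g)_g$.

The algorithm is not given $I$, $\eta$ or any targets.

## 4 THEORY

### 4.1 VALIDITY

**Theorem 1** (Risk and disparity certificates). *For every instance, level and budget, with probability at least $1-\delta$, after every phase each $\hat c_g$ is safe and $D_g\le\bar c_g-\hat c_g$.*

The exceptional levels below therefore affect only efficiency.

### 4.2 LABEL COMPLEXITY AT MOST RISK LEVELS

**Theorem 2** (Removing disparity without targets). *Fix any instance, criterion (1), interval $I$ and $\eta\in(0,1)$.*

*(a) There is a set $E\subset I$ with $|E|\le\eta\zeta$, independent of $B$ and $\delta$, such that Algorithm 1 succeeds at every $\alpha\in I\setminus E$ whenever*

$$B\ge C\,Q\ell\,\frac{\log^2(2K)}{\eta^2}\,N_2(\alpha).$$

*(b) It succeeds at every $\alpha\in I$ whenever $B\ge80\,Q\ell\,K\,N(\alpha)$.*

*(c) For the worst-group criterion, part (a) holds with $\Gamma(K,\eta)$ in place of $\eta^{-2}\log^2(2K)$.*

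If a limit $\alpha_{\max}$ is mandated, one can draw $\alpha$ uniformly from $[\alpha_{\max}-\zeta,\alpha_{\max}]$. The certificate is valid for the mandated limit, and on every instance the drawn level avoids $E$ with probability at least $1-\eta$. Disparity is then measured at the drawn level.

The main step is the following lemma. Call a function $F$ from intervals to $[0,\infty]$ *admissible* if it depends only on which points of a fixed finite set an interval contains, vanishes when there are none, and satisfies $\sum_iF(A_i)\le F(A)$ for disjoint subintervals $A_i$ of $A$.

**Lemma 1** (One-sided control gives two-sided control on average). *Let $F$ be admissible, and put $s(\alpha)=\sup\{s\in[0,\zeta]:F((\alpha-s,\alpha])\le1\}$. For every $\rho>0$,*

$$\int_I\min\big\{1,\ F\big(W(\alpha,s(\alpha)/\rho)\big)\big\}\,d\alpha\le\frac{20\zeta}{\rho}.$$

We apply it to the disparity that remains after deleting the $k$ most costly groups, for $k=0,1,2,4,\dots$ (Appendix A.4).

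### 4.3 LOWER BOUNDS: THE VALUE OF KNOWING THE CURVES

We first check that (2) is the right benchmark. In the next theorem, the certifier may be designed for the given instance, although it must be valid on all instances.

**Theorem 3** (Informed certifiers). *Fix an instance and $\alpha\in I$.*

*(a) If $N(\alpha)<\infty$, some valid certifier succeeds with at most $3N(\alpha)\log(K/\delta)$ labels.*

*(b) Suppose that the losses are Bernoulli with conditional mean $p(X)$, where $X$ contains all pre-query information. Suppose also that $\mathbb E_g[p(1-p)\mid U\le c]\ge v_0>0$ for every group and candidate. Then every valid certifier that succeeds has*

$$B\ge\frac{v_0^2}{12}\Big(N_2(\alpha)-\frac K{\min\{\zeta,v_0/2\}^2}\Big)\log\frac1\delta.$$

The next theorem fixes the certifier before the instance. Let $v_I=\min_{\alpha\in I}\alpha(1-\alpha)$. An instance is *flat* if each group has Bernoulli losses with a constant conditional mean $z_g\in I$.

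**Theorem 4** (The price of unknown targets). *Suppose that $\phi_g(1)>1$ for every $g$.*

*(a) Let $K\ge C$ and $0<\eta\le1/40$. For every valid certifier there is a flat instance on which, given the budget*

$$B(\alpha)=\big\lfloor C^{-1}v_I\,\Gamma(K,\eta)\,N(\alpha)\log(1/\delta)\big\rfloor,$$

*it does not succeed on a set of levels of measure greater than $\eta\zeta$.*

*(b) If the certifier fixes its group sample sizes before seeing labels, the same holds with $K$ in place of $\Gamma(K,\eta)$, on a set of measure at least $\zeta/4$.*

The hypothesis on $\phi_g$ holds for the worst-group criterion, and for the population criterion when $\varepsilon<\min_g\pi_g$.

Fix $I$ and $c_0$, and let $\delta\le1/K$, so that $Q\ell=O(\log(1/\delta))$. For worst-group disparity, Theorems 2(c) and 4(a) then show that the optimal overhead over $N(\alpha)\log(1/\delta)$ is $\Theta(\Gamma(K,\eta))$. **Success at every level costs a factor of order $K$, while success at 99% of levels costs a factor of order $\log^2K$.** Algorithm 1 attains the whole trade-off without tuning.

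### 4.4 ONE BUDGET FOR ALL LEVELS

Theorem 4(a) compares costs level by level, on an instance where $N(\alpha)$ varies over many scales. A comparison at one common budget avoids the squared logarithm.

**Proposition 1** (Common budget). *Use the worst-group criterion, and let $\eta\in(0,1)$. Suppose that $N(\alpha)\le n$ outside a subset of $I$ of measure at most $\eta\zeta$. For each $B\ge CQ\ell\,n/\eta^2$, Algorithm 1 succeeds outside a subset of $I$ of measure at most $7\eta\zeta$.*

## 5 RELATED WORK

**Label costs of risk certification.** Anonymous (2027) is the closest work. Its allocation theorem assumes fixed targets, and it evaluates target-free rules empirically. Xu et al. (2024) study active, anytime-valid risk control under a labeling-rate constraint. Priye et al. (2026) observe a large empirical gap between informed and plug-in planners when choosing which groups to merge. Cieślak & Czyżewski (2026) characterize the cost of refuting that some rule in a menu meets a risk and coverage requirement in one population. Our upper brackets perform such refutations. We compare their total cost across groups with the cost of certification.

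**Adaptive testing.** Flat instances are thresholding bandits (Locatelli et al., 2016), and validity is then familywise error control (Jamieson & Jain, 2018). The sample bounds in these works charge for unsafe arms as well as safe ones, and so can exceed our benchmark by a factor of order $K$. Carpentier & Locatelli (2016) prove a logarithmic price for not knowing the complexity of a best-arm problem. That complexity already includes the cost of rejecting bad arms. To our knowledge, the trade-off $\Gamma(K,\eta)$ is new even for flat instances.

**Typical thresholds.** Random perturbations keep solutions away from decision boundaries in smoothed analysis (Beier & Vöcking, 2006) and in replicable learning (Impagliazzo et al., 2022). Those arguments give absolute lower bounds on gaps. Lemma 1 instead compares two instance-dependent scales at the same level. The proof of Proposition 1 adapts the change-of-aperture argument of Coifman et al. (1985).

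## 6 DISCUSSION

Certification disparity can be removed at nearly the informed cost for most risk levels, whatever the curves. In the worst case, both the exceptional levels and the squared logarithm are unavoidable.

The results concern dependence on $K$, $\eta$ and the margins. We assume a known input distribution, do not optimize constants and report no experiments. Algorithm 1 uses no imputer, so its comparison with informed certifiers weakens as the label noise $v_0$ vanishes. For population tolerances large enough to permit abandoning a whole group, Theorem 2 still applies, but we do not know the optimal overhead.

## A PROOFS

### A.1 PROOF OF THEOREM 1

The case $n_0=0$ is trivial. Otherwise $B<10KQn_0$, so phase $j$ runs only if $4^j<10K$. There are therefore at most $3K$ phases.

The average $n^{-1}\sum_iL_i\mathbf 1\{U_i\le c\}$ is the empirical distribution function of a variable equal to $U$ when $L=1$ and to $2$ otherwise. Its mean is $cR_g(c)/b$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a uniform deviation greater than $x$ by $2e^{-2nx^2}$ (Massart, 1990). Take $x=\sqrt{\ell/(2n_j)}$ and use $b/c<2$.

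A union bound over at most $3K^2Q$ fresh samples gives an event $\mathcal G$, of probability at least $1-\delta$, on which every estimate computed in phase $j$ has error at most $t_j/2$, for all $j$. On $\mathcal G$, each $\hat c_g$ is safe, and a group labeled in phase $j$ satisfies

$$c_g^\star(\alpha-t_j)\le\hat c_g\le c_g^\star(\alpha)\le\bar c_g\le c_g^\star(\alpha+t_j).\tag{4}$$

Both claims follow. □

### A.2 PROOF OF LEMMA 1

Set $x_0=\max I$ and

$$x_{i+1}=\max\Big(\{x_i-\zeta\}\cup\{x<x_i:F([x,x_i))>1\}\Big).$$

The second set, if nonempty, has a largest element, which belongs to the finite set defining $F$. The sequence therefore passes $\min I$ after finitely many steps. By maximality, each open cell $A_i=(x_{i+1},x_i)$ has $F(A_i)\le1$.

Let $\alpha\in A_i$. The interval $[x_{i+2},x_{i+1})$ has either $F>1$ or length $\zeta$. In both cases $\alpha-s(\alpha)\ge x_{i+2}$. Hence

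$$s(\alpha)/\rho\le\tau_i:=(x_i-x_{i+2})/\rho.$$

The points of $A_i$ within $\tau_i$ of an endpoint contribute at most $2\tau_i$ to the integral. For the other points, $W(\alpha,\tau_i)\subset A_i$. Along any arithmetic progression of such points with step $2\tau_i$, the windows are disjoint, so their $F$-values sum to at most $1$. Integrating over the offset of the progression gives at most another $2\tau_i$.

Let $m$ be the last index with $x_m>\min I$. Every step has length at most $\zeta$, so the integral is at most

$$4\sum_{i=0}^m\tau_i=\frac4\rho\big[(x_0-x_{m+1})+(x_1-x_{m+2})\big]\le\frac4\rho(2\zeta+3\zeta).\qquad\square$$

### A.3 ONE POTENTIAL FOR LABELS AND DISPARITY

Every budget in Theorem 2 and Proposition 1 gives $n_0\ge1$, and hence $n_0\ge B/(10KQ)$. Define

$$\kappa=\frac{t_0^2}{K}\le\frac{80Q\ell}{B},\qquad V_j(\alpha)=\sum_g\min\big\{\phi_g\big(\nu_g(W(\alpha,t_j))\big),\ \theta_j\big\}.$$

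Since $\theta_j=\kappa/t_j^2$ grows geometrically, for every $x>0$,

$$\sum_{j:\,t_j>x}\theta_j\le\frac{4\kappa}{3x^2}.\tag{5}$$

**Lemma 2.** *On $\mathcal G$, if $\sum_{j<J}V_j\le1$, then the budget suffices through phase $J$. If $\sum_{j\ge0}V_j\le1$, then every group retires and (1) holds.*

*Proof.* By (4), a bracket computed in phase $j$ has width at most $\nu_g(W(\alpha,t_j))$. Each surviving group therefore contributes exactly $\theta_j$ to $V_j$. Phase $j+1$ costs at most $Qn_{j+1}V_j/\theta_j=4KQn_0V_j$, and phase $0$ costs $KQn_0$. The total through phase $J$ is thus at most $5KQn_0\le B$.

Under the second hypothesis, the algorithm never stops for lack of budget. It has finitely many phases, so every group retires. If group $g$ retires in phase $j$, then $\phi_g(D_g)\le\phi_g(\bar c_g-\hat c_g)$, which is at most that group's term in $V_j$. Summing proves (1). □

### A.4 PROOF OF THEOREM 2

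**(a)** For integers $k\ge0$, define

$$F_k(A)=\frac12\min_{T\subseteq[K],\ \#T\le k}\ \sum_{g\notin T}\phi_g(\nu_g(A)).$$

A nonnegative convex function vanishing at zero is nondecreasing and superadditive. Sums and minima preserve both properties, so $F_k$ is admissible. Let $s_k$ be its radius from Lemma 1. Note that $F_k=0$ for $k\ge K$.

*The exceptional set.* Let $\mathcal K$ consist of the members of $\{0,1,2,4,\dots\}$ below $K$. It has at most $M:=3\log(2K)$ elements. Put $\rho=160M/\eta$ and

$$Z(\alpha)=\sum_{k\in\mathcal K}\sum_{i\ge0}\min\Big\{1,\ F_k\Big(W\Big(\alpha,\frac{s_k(\alpha)}{2^i\rho}\Big)\Big)\Big\}.$$

Lemma 1 gives $\int_IZ\le40M\zeta/\rho=\eta\zeta/4$. Hence $E=\{\alpha\in I:Z(\alpha)>1/4\}$ has measure at most $\eta\zeta$.

*Splitting the potential.* Fix $\alpha\notin E$, and let $\Delta$ attain $N_2(\alpha)$. Let $h_j=\#\{g:\Delta_g<\rho t_j\}$. Round $h_j$ up to a member $k_j$ of $\{0,1,2,4,\dots\}$, so that $k_j\le2h_j$. Bounding the terms of the deleted groups by $\theta_j$ gives

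$$V_j\le k_j\theta_j+2F_{k_j}(W(\alpha,t_j)).\tag{6}$$

*The first term.* If $B\ge640Q\ell\rho^2N_2$, then $\kappa\rho^2N_2\le1/8$. By (5),

$$\sum_jk_j\theta_j\le2\sum_g\ \sum_{j:\,t_j>\Delta_g/\rho}\theta_j\le\frac83\kappa\rho^2N_2\le\frac13.$$

*The second term.* Only phases with $k_j<K$ contribute. In such a phase some $\Delta_g\ge\rho t_j$, so $\rho t_j\le\zeta$. Delete the $h_j$ groups with $\Delta_g<\rho t_j$. The constraint in (2) then gives $F_{k_j}((\alpha-\rho t_j,\alpha])\le1$, and so $t_j\le s_{k_j}(\alpha)/\rho$.

List the phases sharing one value $k$ in increasing order, indexed by $i=0,1,\dots$. Since $t_j$ halves in each phase, the $i$th has $t_j\le s_k(\alpha)/(2^i\rho)$. No minimum in $Z(\alpha)$ equals $1$, because $Z(\alpha)\le1/4$. Therefore

$$\sum_j2F_{k_j}(W(\alpha,t_j))\le2Z(\alpha)\le\frac12.$$

Thus $\sum_jV_j\le1$, and Lemma 2 proves (a).

**(b)** Let $\Delta$ attain $N(\alpha)$. The budget gives $t_0^2=K\kappa\le1/N$, so $t_0\le\Delta_g$ for every $g$. By (4), phase $0$ already yields $\hat c_g\ge c_g^\star(\alpha-\Delta_g)$. These values never decrease, so (1) holds on $\mathcal G$.

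**(c)** If $\Gamma=K$, use (b). Otherwise let $m=\lceil\eta^{-2}\rceil$. Repeat (a) with $\{m,2m,4m,\dots\}$ in place of $\{0,1,2,4,\dots\}$. We may now take $M=3\log(2+K\eta^2)$, and we have $k_j\le m+2h_j$ and $m\le\rho^2$.

Recall that $N_2=N$. Let $J$ be the first index with $t_J\le N^{-1/2}$. By (5), the additional terms in (6) satisfy

$$\sum_{j<J}m\theta_j\le\frac43\kappa\rho^2N\le\frac16.$$

Hence $\sum_{j<J}V_j\le\frac13+\frac12+\frac16=1$, and the budget suffices through phase $J$. On $\mathcal G$, any group retired earlier has $D_g\le\varepsilon$. Every other group is labeled in phase $J$, where $t_J\le\Delta_g$, and reaches its target by (4). □

### A.5 PROOF OF THEOREM 3

Write $\mathrm{kl}$ for the Bernoulli divergence, which satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Let $T_g$ count the labels of group $g$. Suppose two instances differ only in that group's conditional loss probabilities $p$ and $p'$. The chain rule and data processing give, for every event $A$ determined by the run,

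$$\mathbb E[T_g]\,\sup_x\mathrm{kl}(p(x),p'(x))\ge\mathrm{kl}(P(A),P'(A));\tag{7}$$

see Kaufmann et al. (2016, Lemma 1). For $\delta\le1/10$, we also have $\mathrm{kl}(\delta,1-\delta)=\mathrm{kl}(1-\delta,\delta)\ge\frac12\log\frac1\delta$ and $\mathrm{kl}(\frac13,\delta)\ge\frac1{12}\log\frac1\delta$.

**(a)** Let $\Delta$ attain $N(\alpha)$. For each nonzero target $c_g^\star(\alpha-\Delta_g)$, draw $\lceil2\Delta_g^{-2}\log(K/\delta)\rceil$ labels from its accepted region. Return the target if their mean is at most $\alpha-\Delta_g/2$, and abstain otherwise.

By Hoeffding's inequality, an unsafe target passes with probability at most $\delta/K$ on any instance. On the given instance, each target fails with probability at most $\delta/K$. The total cost is at most $2N\log(K/\delta)+K\le3N\log(K/\delta)$.

**(b)** Put $\lambda=\frac1{12}\log\frac1\delta$ and

$$\Delta_g=\min\big\{\zeta,\ v_0/2,\ v_0\sqrt{\lambda/\mathbb E[T_g]}\big\}.$$

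In group $g$ alone, replace $p$ by $p'=p+(\Delta_g/v_0)p(1-p)$. Every candidate risk rises by at least $\Delta_g$. Since $p'(1-p')\ge p(1-p)/2$, we have $\mathrm{kl}(p,p')\le\Delta_g^2/(2v_0^2)$. The left side of (7) is thus at most $\lambda/2$.

On the event $\hat c_g>c_g^\star(\alpha-\Delta_g)$, the output is unsafe under $p'$. Validity and (7) show that this event has probability below $1/3$ under $p$. So, for each $g$, with probability at least $2/3-\delta\ge1/2$, criterion (1) holds and $D_g\ge\nu_g((\alpha-\Delta_g,\alpha])$. Consequently,

$$\frac12\sum_g\phi_g\big(\nu_g((\alpha-\Delta_g,\alpha])\big)\le\mathbb E\Big[\mathbf 1\{(1)\text{ holds}\}\sum_g\phi_g(D_g)\Big]\le1.$$

Hence $\Delta$ is feasible for $N_2$, and

$$N_2\le\sum_g\Delta_g^{-2}\le\frac K{\min\{\zeta,v_0/2\}^2}+\frac B{v_0^2\lambda}.\qquad\square$$

### A.6 PROOF OF THEOREM 4

In a flat instance, $\nu_g$ is a unit mass at $z_g$. Since $\phi_g(1)>1$, criterion (1) requires positive coverage for every group with $z_g\le\alpha$. Also,

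$$N(\alpha)=\sum_{g:\,z_g\le\alpha}(\alpha-z_g)^{-2}+\zeta^{-2}\#\{g:z_g>\alpha\}.\tag{8}$$

Thus $B(\alpha)$ is unchanged by permuting the groups.

**(a)** We place clusters of groups at $S$ scales. Each cluster hides one group that becomes safe slightly before the others.

*Step 1: parameters.* Let $q=17$ and $z=2+K\eta^2$. Define

$$S=1+\Big\lfloor\frac{\log z}{14\log q}\Big\rfloor,\qquad k=\Big\lfloor\frac K{2q^{7(S-1)}}\Big\rfloor,\qquad \rho=\min\Big\{\frac S{5\eta},\ \sqrt k\Big\}.$$

We have $q^{7(S-1)}\le\sqrt z$. For large $K$, this gives $k\ge K/(4\sqrt z)\ge\sqrt K/4$. Together with $\eta\le1/40$, it follows that $\rho\ge8S$.

If $K\eta^2\le2$, then $k\ge K/8$. Otherwise $K\ge z/(2\eta^2)$, so $k\ge\sqrt z/(8\eta^2)$. In both cases $k$ is at least a constant multiple of $\Gamma(K,\eta)$. Since $S\ge\log z/(14\log q)$, the same is true of $\rho^2$.

For stages $i=0,\dots,S-1$, put

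$$d_i=\zeta q^{-5i},\qquad b_i=d_i/\rho,\qquad k_i=kq^{7(S-1-i)}.$$

Then $k_i\ge\rho^2$ and $K/4\le k_0\le K/2$.

*Step 2: blocks and zones.* At stage $i$, divide $I$ into cells of length $d_i$. A cell's *block* is its rightmost closed subinterval of length $2b_i$. Its *zone* is the open right half of the block. Process the stages in order. Keep a stage-$i$ block if, for every $1\le j\le i$, its distance from all kept blocks of stage $i-j$ is at least $d_{i-j}q^{-j}$.

This distance is at least $d_i$. The entire cell of a discarded block therefore lies within $2d_{i-j}q^{-j}$ of a kept block of some stage $i-j$. The discarded cells of stage $i$ have total length at most

$$\sum_{j=1}^i\frac\zeta{d_{i-j}}\big(2b_{i-j}+4d_{i-j}q^{-j}\big)\le\zeta\Big(\frac{2S}\rho+\frac4{q-1}\Big)\le\frac\zeta2.$$

So every stage keeps at least half its blocks. The kept zones are disjoint and have total length at least $S\zeta/(2\rho)$.

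*Step 3: the instance.* Assign a cluster of $k_i$ groups to each kept stage-$i$ block. One member, the *hidden group*, has its risk at the left endpoint. The others have their risks at the right endpoint. This uses at most $\sum_iq^{5i}k_i\le2k_0\le K$ groups. Give all remaining groups the risk $\max I$.

*Step 4: the informed cost on a zone.* Let $\alpha$ lie in a kept stage-$i$ zone, and put $w=k_i/d_i^2=k_0q^{3i}/\zeta^2$. We bound the contributions to (8), using $\sum_{m\ge0}(r+md)^{-2}\le r^{-2}+(rd)^{-1}$ for the other stages.

- Unsafe groups contribute at most $K/\zeta^2\le4w$.
- The hidden group of this block contributes at most $b_i^{-2}=\rho^2/d_i^2\le w$.
- The $m$th stage-$i$ block to the left is at distance at least $md_i/2$. These blocks contribute at most $4w\sum_{m\ge1}m^{-2}\le7w$.
- Kept blocks of stage $i+j$ are at distance at least $r=d_iq^{-j}\ge d_{i+j}$. They contribute at most $2k_{i+j}/(rd_{i+j})=2wq^{-j}$.
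- Kept blocks of stage $i-j$ are at distance at least $r=d_{i-j}q^{-j}\le d_{i-j}$. They contribute at most $2k_{i-j}/r^2=2wq^{-j}$.

Summing over $j\ge1$ gives $N(\alpha)\le13w$. Equivalently,

$$k_i/b_i^2\ge\rho^2N(\alpha)/13.\tag{9}$$

*Step 5: the search cost on a zone.* Fix this $\alpha$ and the hidden groups of all other clusters. Let $P_0$ be the instance in which every member of the present cluster has its risk at the right endpoint. Let $P_g$ be the instance in which member $g$ is hidden. Run the certifier with the same budget $B(\alpha)$ on all these instances.

Validity gives $P_0(\hat c_g>0)\le\delta$. Success under $P_g$ requires $P_g(\hat c_g>0)\ge1-\delta$. The divergence per label is at most $4b_i^2/v_I$. By (7), success under $P_g$ therefore requires

$$\mathbb E_0[T_g]\ge\frac{v_I\log(1/\delta)}{8b_i^2}.$$

By Step 1 and (9), a sufficiently large $C$ gives $B(\alpha)\le v_Ik_i\log(1/\delta)/(16b_i^2)$. Since $\sum_g\mathbb E_0[T_g]\le B(\alpha)$, the certifier succeeds for at most half the choices of hidden group.

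Now choose all hidden groups independently and uniformly within their clusters. By Fubini's theorem, some choice defeats the certifier on at least half the total length of the kept zones. That set has measure at least $S\zeta/(4\rho)\ge5\eta\zeta/4>\eta\zeta$.

**(b)** Let $d=\zeta/K$. Assign the risks $\min I+id$, for $0\le i<K$, to the groups by a uniformly random permutation. Let $y$ be one of these risks and $\alpha\in(y+d/2,y+d)$. Then (8) gives

$$N(\alpha)\le\frac K{\zeta^2}+\frac1{d^2}\sum_{m\ge0}(m+\tfrac12)^{-2}\le\frac6{d^2}.$$

Compare with the instance in which the risk $y$ is raised to $y+d$. By (7), success requires the group with risk $y$ to receive at least $v_I\log(1/\delta)/(2d^2)$ labels in expectation. If $B(\alpha)\le v_IKN(\alpha)\log(1/\delta)/24$, at most half the groups receive that many.

The sample sizes do not depend on the permutation, so at least half the permutations defeat the certifier at $\alpha$. The levels considered have total measure $\zeta/2$. Fubini's theorem completes the proof. □

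### A.7 PROOF OF PROPOSITION 1

Let $G=\{\beta\in I:N(\beta)\le n\}$ and $H(A)=\#\{g:\nu_g(A)>\varepsilon\}$. Then $V_j(\alpha)=\theta_jH(W(\alpha,t_j))$. Since $G$ is nonempty, $n\ge K/\zeta^2$.

For $\beta\in G$, a group counted by $H((\beta-3t,\beta])$ has optimal margin below $3t$ at level $\beta$. Hence (5) gives

$$\sum_j\theta_jH((\beta-3t_j,\beta])\le12\kappa n.\tag{10}$$

The one-sided maximal inequality (Riesz, 1932) states that, for measurable $A$ and $\lambda>0$, the set of $\alpha$ with $|A\cap[\alpha,\alpha+s]|>\lambda s$ for some $s>0$ has measure at most $|A|/\lambda$. Apply it with $A=I\setminus G$ and $\lambda=1/4$. Remove the resulting set from $I$, together with the rightmost interval of length $2\eta\zeta$. The remainder $G'$ has $|I\setminus G'|\le6\eta\zeta$.

For $\alpha\in G'$ and $t\le\eta\zeta$, at least half of $[\alpha+t,\alpha+2t]$ lies in $G$. Each $\beta$ in that interval satisfies $W(\alpha,t)\subset(\beta-3t,\beta]$. Averaging over these $\beta\in G$ and integrating over $\alpha$ gives

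$$\int_{G'}H(W(\alpha,t))\,d\alpha\le2\int_GH((\beta-3t,\beta])\,d\beta.$$

By (10) and Markov's inequality, $\sum_{j:\,t_j\le\eta\zeta}V_j\le24\kappa n/\eta$ on $G'$, outside a further set of measure at most $\eta\zeta$. By (5), the remaining phases contribute at most $4\kappa K/(3\eta^2\zeta^2)\le2\kappa n/\eta^2$.

Thus, outside a set of measure at most $7\eta\zeta$, we have $\sum_jV_j\le26\kappa n/\eta^2$. This is at most $1$ when $B\ge2080Q\ell n/\eta^2$, and Lemma 2 applies. □
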